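\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}
\title{\bf Tightness and Landscape Analysis for Orthogonal Group Synchronization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal group synchronization asks for $n$ orthogonal $d\times d$ matrices, given noisy observations of their pairwise ratios. Ling found deterministic conditions on the noise under which the semidefinite relaxation of this problem is tight and its Burer-Monteiro factorization of rank $p\geq 2d+1$ has no spurious local maximizers. We derive both theorems from one elementary argument of about two pages. The Hessian is tested only in rank-one directions, and it is needed only for the sign of the Lagrange multipliers and a crude lower bound on one singular value. The argument also weakens the noise condition in the landscape theorem and covers every $p\geq d+1$, which is the largest possible range.
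\end{abstract}

\section{Introduction}

In orthogonal group synchronization, unknown matrices $G_1,\dots,G_n\in O(d)$ are to be estimated from
\[
A_{ij}=G_iG_j^\top+\text{noise}.
\]
Computing the least squares estimator is NP-hard in general. Two standard remedies are to relax the problem to a semidefinite program (SDP), and to relax it only partly, replacing each $G_i$ by a $d\times p$ matrix with orthonormal rows. The second is the Burer-Monteiro approach~\cite{BM03}. Each remedy raises a question.
\begin{center}
\emph{How much noise can the SDP tolerate and still return the least squares estimator?}

\smallskip
\emph{For which $p$ does every local maximizer of the partial relaxation return it too?}
\end{center}
The main theorems of Ling~\cite[Theorems 3.1 and 3.3]{L20} answer these questions with explicit sufficient conditions. Our purpose is to give a simpler proof of them, with no loss in the constants.

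\subsection{Related works and our contribution}

Following~\cite{BBS17,BBV16}, the proof in~\cite{L20} first shows that every second-order critical point $S$ is near the ground truth, and then verifies a dual certificate. Most of the work is in the first step. Averaging the Hessian over random tangent directions produces terms that are quartic in $S$ and coupled to the noise. Their control takes a separate first-order lemma, a norm inequality for Hadamard products and a partial trace of the noise.

McRae and Boumal~\cite[Theorem 5]{MB24} found better random directions and proved a proximity estimate on any connected graph for $p\geq d+3$. Combining it with the certificate argument of~\cite{L20} is the shortest earlier route that we know. It still estimates quartic terms against the noise, and it omits the case $(d,p)=(1,3)$ of Ling's theorem. Another line of work deduces a benign landscape from the condition number of the certificate at the optimum: see~\cite{L23,L26} and, for $d=1$, \cite{RW24,M25}. These results assume tightness, which must therefore be proved separately. The latest of them~\cite{L26} covers $p\geq d+2$, and $p=d+1$ when $d\leq3$. They are stronger than ours in other respects: they allow general cost matrices and, combined with~\cite{L22}, give a nearly optimal dependence on $n$ for Gaussian noise.

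Our contribution is to remove the quartic estimates altogether. They arise when the Hessian has to deliver a distance bound that vanishes with the noise. We ask it only to keep $G^\top S$ away from singularity, and for this the noise term can simply be bounded by its operator norm. The distance bound then follows in a few lines from the first-order equation. Tightness of the SDP needs no proof of its own, because it is the case $p=4d$. We know of no earlier guarantee for noisy data at $p=d+1$ with $d\geq4$.

Several ingredients are borrowed. The closest argument is Boumal's for phase synchronization~\cite[Lemmas 10, 15 and 16]{B16}: a second-order critical point is a fixed point of the power method, fixed points are either near the signal or far from it, and curvature excludes the far ones. We carry out this plan for matrices, with the smallest singular value in place of the scalar correlation. Proposition~\ref{prop:close} is also akin to the projection estimate of Liu, Yue and So~\cite{LYS17}. Our test directions are rank-one versions of those in~\cite{L20}, which go back to~\cite{BBV16,MMMO17,MTG20}. The certificate is that of~\cite{BBS17,L20}. The standard dimension count in Proposition~\ref{prop:dual} is used in~\cite{L20} to find its rank; here it gives semidefiniteness as well.

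\subsection{Organization of this paper}
Section~\ref{s:prelim} sets up the three optimization problems. The theorems are stated in Section~\ref{s:main} and proved in Section~\ref{s:proof}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The inner product $\langle X,Y\rangle=\Tr(XY^\top)$ induces the Frobenius norm $\|\cdot\|_F$. Subscripts $i,j$ on a matrix with $nd$ rows refer to blocks of size $d$. The matrix $Z\in\RR^{nd\times d}$ is a stack of $n$ copies of $I_d$.

\section{Preliminaries}\label{s:prelim}

\subsection{The model and its convex relaxation}

Let $n\geq2$, and stack $G_1,\dots,G_n\in O(d)$ into $G\in\RR^{nd\times d}$. As in~\cite{L20}, the data are
\[
A=GG^\top+\Delta,\qquad \Delta=\Delta^\top,\qquad \Delta_{ii}=0 .
\]
With $\Delta_i^\top=[\Delta_{i1},\dots,\Delta_{in}]$ denoting the $i$th block row, we measure the noise by
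\[
\eps=\|\Delta\|,\qquad a=\max_i\|\Delta_i\|,\qquad b=\max_i\|\Delta_i^\top G\|.
\]
The least squares problem and its relaxation are
\begin{gather}
\max\ \langle A,RR^\top\rangle\quad\text{over } R\in\RR^{nd\times d},\ R_i\in O(d),\tag{P}\\
\max\ \langle A,X\rangle\quad\text{over } X\succeq0,\ X_{ii}=I_d.\tag{SDP}
\end{gather}
We call (SDP) \emph{tight} if it has a unique maximizer $\widehat X$, and $\widehat X=RR^\top$ for some $R$ feasible for (P). This $R$ is then the only maximizer of (P), up to a right factor in $O(d)$.

\subsection{Low-rank optimization}

The Burer-Monteiro problem of rank $p$ is
\begin{equation}
\max\ f(S):=\langle A,SS^\top\rangle\quad\text{over } S\in\RR^{nd\times p},\ S_iS_i^\top=I_d.\tag{BM}
\end{equation}
Given a feasible $S$, let $\Lambda_i$ be the symmetric part of $(AS)_iS_i^\top$, and put
\[
\Lambda=\blkdiag(\Lambda_1,\dots,\Lambda_n),\qquad L=\Lambda-A .
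\]
A matrix $Y\in\RR^{nd\times p}$ is \emph{tangent} at $S$ if each $Y_iS_i^\top$ is skew-symmetric. As usual, $S$ is a \emph{second-order critical point} (SOCP) if
\begin{equation}\label{eq:socp}
LS=0\qquad\text{and}\qquad\langle LY,Y\rangle\geq0\quad\text{for all tangent }Y.
\end{equation}

We recall why a local maximizer $S$ satisfies~\eqref{eq:socp}. Every feasible $T$ has $f(T)=\Tr\Lambda-\langle LT,T\rangle$. For tangent $Y$, the curve $T_i(t)=(I_d+t^2Y_iY_i^\top)^{-1/2}(S_i+tY_i)$ is feasible and equals $S_i+tY_i+O(t^2)$. The direction $Y=LS$ is tangent, and the derivative of $f$ along it is $-2\|LS\|_F^2$, so $LS=0$. Then $f(T(t))=f(S)-t^2\langle LY,Y\rangle+O(t^3)$ for every tangent $Y$, which gives the second condition.

We call (BM) \emph{benign} if (SDP) is tight and every SOCP satisfies $SS^\top=\widehat X$. In that case every local maximizer is global, has rank $d$, and is unique up to the symmetry $S\mapsto SO$, $O\in O(p)$.

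\section{Main theorem}\label{s:main}

The deterministic theorems of~\cite{L20} assume, for different values of $\delta>0$, that
\begin{equation}\label{eq:cond}
n\ \geq\ \frac{3\delta^2d\,\eps^2}{2n}+\delta\sqrt{\frac dn}\,\eps\,a+b+\eps .
\end{equation}
The smaller $\delta$ is, the weaker this assumption.

\subsection{Tightness of the SDP}

\begin{theorem}[{Ling~\cite[Theorem 3.1]{L20}}]\label{thm:cvx}
If~\eqref{eq:cond} holds with $\delta=4$, then \textup{(SDP)} is tight.
\end{theorem}

\subsection{Landscape of the Burer-Monteiro problem}

\begin{theorem}[Deterministic noise]\label{thm:bm}
Let $p\geq d+1$. If~\eqref{eq:cond} holds with
\[
\delta=\frac{3p}{p-d},
\]
then \textup{(SDP)} is tight and \textup{(BM)} is benign.
\end{theorem}

This contains~\cite[Theorem 3.3]{L20}, which assumes $p\geq2d+1$ and~\eqref{eq:cond} with the larger value
\[
\delta=\frac{(2+\sqrt5)(p+d)\gamma}{p-2d},
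\]
where $\gamma\geq1$ depends on the partial trace of $\Delta$. At $p=2d+1$ that value exceeds $12d$, whereas ours is below $6$.

The range $p\geq d+1$ cannot be enlarged. If $p=d$, each connected component of $O(d)^n$ contains a local maximizer. The sign $\det(S_1S_2^\top)$ takes both values on these components, so the local maximizers do not share one matrix $SS^\top$.

\begin{theorem}[Gaussian noise]\label{thm:gauss}
Let $p\geq d+1$ and $\Delta=\sigma W$, where the entries of the blocks $W_{ij}$, $i<j$, are independent standard Gaussians. There is an absolute constant $c>0$ such that, if
\[
0\leq\sigma\leq c\,\frac{p-d}{p}\cdot\frac{n^{1/4}}{d^{3/4}},
\]
then \textup{(SDP)} is tight and \textup{(BM)} is benign with probability at least $1-2/n-2e^{-nd}$.
\end{theorem}

Since $(p-d)/p\geq1/2$ for $p\geq2d$, this contains~\cite[Theorems 3.2 and 3.4]{L20}, and it removes the factor $\sqrt{(p-2d)/(p+d)}$ from the latter.

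\section{Proofs}\label{s:proof}

\subsection{Roadmap}

Replacing $S_i$ by $G_i^\top S_i$ and $\Delta_{ij}$ by $G_i^\top\Delta_{ij}G_j$ gives equivalent problems with the same $\eps,a,b$. We may therefore assume $G=Z$. Throughout, $p>d$, $\theta=(p-d)/p$, and $S$ is an arbitrary SOCP. At least one SOCP exists, since $f$ attains its maximum. Put
\[
M=Z^\top S=\sum_iS_i\in\RR^{d\times p},\qquad E=\Delta S .
\]
The equation $LS=0$ then reads
\begin{equation}\label{eq:first}
\Lambda_iS_i=M+E_i,\qquad 1\leq i\leq n.
\end{equation}
Since $\|S\|_F=\sqrt{nd}$ and $\|S\|\leq\sqrt n$, we have
\begin{equation}\label{eq:E}
\|E\|_F\leq\eps\sqrt{nd},\qquad \|E_i\|\leq\eps\sqrt n .
\end{equation}
Let $s_1,\dots,s_d\in[0,n]$ be the singular values of $M$, and let $s$ be the smallest. From a thin singular value decomposition $M=U\Sigma V^\top$ form $Q=UV^\top$, so that $QQ^\top=I_d$ and $\langle M,Q\rangle=\sum_ks_k$. The distance $D=\|S-ZQ\|_F$ satisfies
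\begin{equation}\label{eq:D}
D^2=2nd-2\langle M,Q\rangle=2\sum_{k=1}^d(n-s_k).
\end{equation}

The proof has three steps: $s$ is not small, hence $S$ is near the ground truth, hence $S$ is optimal. None of the three propositions assumes~\eqref{eq:cond}.

\begin{proposition}[Nonsingularity]\label{prop:hess}
We have $\Lambda\succeq0$ and $s^2\geq\theta n^2-2n\eps\sqrt{\min\{d,n\}}$.
\end{proposition}

\begin{proposition}[Proximity]\label{prop:close}
We have $sD\leq2\eps\sqrt{nd}$.
\end{proposition}

\begin{proposition}[Global optimality]\label{prop:dual}
If $s-\|E_i\|>\eps$ for all $i$, then \textup{(SDP)} is tight and $SS^\top=\widehat X$.
\end{proposition}

We first deduce the two deterministic theorems.

\begin{proof}[\bf Proof of Theorem~\ref{thm:bm}]
Here $\delta=3/\theta\geq3$. With $r=\delta\eps\sqrt{d/n}$, condition~\eqref{eq:cond} becomes
\begin{equation}\label{eq:r}
n\geq\tfrac32r^2+ar+b+\eps .
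\end{equation}
In particular $r\leq\sqrt{2n/3}\leq\frac56\sqrt n$, that is, $\eps\sqrt d\leq 5n/(6\delta)$. By Proposition~\ref{prop:hess},
\[
s^2\geq\frac{3n^2}{\delta}-\frac{5n^2}{3\delta}=\frac{4n^2}{3\delta}\geq\Big(\frac{2n}{\delta}\Big)^2 ,
\]
so Proposition~\ref{prop:close} gives $D\leq r$. Now~\eqref{eq:D} yields $s\geq n-r^2/2$, and the identity $E_i=\Delta_i^\top(S-ZQ)+\Delta_i^\top ZQ$ yields $\|E_i\|\leq ar+b$. Hence
\[
s-\|E_i\|\geq n-\tfrac12r^2-ar-b .
\]
If $\eps>0$, the right side is at least $r^2+\eps>\eps$ by~\eqref{eq:r}. If $\eps=0$, it equals $n>0$. Thus Proposition~\ref{prop:dual} applies to every SOCP.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cvx}]
Take $p=4d$ in Theorem~\ref{thm:bm}, for which $\delta=4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hess}}

Let $u\in\RR^d$ be a unit vector, and let $w_i\in\ker S_i\subset\RR^p$ for each $i$. The direction $Y_i=uw_i^\top$ is tangent, because $Y_iS_i^\top=0$. So~\eqref{eq:socp} and $A=ZZ^\top+\Delta$ give
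\begin{equation}\label{eq:test}
\sum_i(u^\top\Lambda_iu)\|w_i\|^2\ \geq\ \langle AY,Y\rangle\ \geq\ \Big\|\sum_iw_i\Big\|^2-\eps\sum_i\|w_i\|^2 .
\end{equation}
As $p>d$, we may take one $w_i$ to be a unit vector and the others zero. The middle term is then $u^\top A_{ii}u=1$, which proves $\Lambda_i\succeq I_d\succeq0$.

Next let $P_i=I_p-S_i^\top S_i$ be the projection onto $\ker S_i$, so that $\|P_i\|_F^2=\Tr P_i=p-d$. Take $w_i$ to be the $k$th column of $P_i$, and sum~\eqref{eq:test} over $k=1,\dots,p$:
\[
(p-d)\sum_iu^\top\Lambda_iu\ \geq\ \Big\|\sum_iP_i\Big\|_F^2-\eps n(p-d).
\]
The $p\times p$ matrix $\sum_iP_i$ has trace $n(p-d)$, so its squared Frobenius norm is at least $n^2(p-d)^2/p$. Therefore $\sum_iu^\top\Lambda_iu\geq\theta n^2-n\eps$.

On the other hand, multiplying~\eqref{eq:first} by $S_i^\top$ and summing gives $\sum_i\Lambda_i=MM^\top+\sum_iE_iS_i^\top$. Choosing $u$ with $u^\top MM^\top u=s^2$, we obtain
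\[
s^2\geq\theta n^2-n\eps-\sum_i\|E_i\| .
\]
By~\eqref{eq:E}, the last sum is at most $\sqrt n\|E\|_F\leq n\eps\sqrt d$, and also at most $n\eps\sqrt n$. The claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:close}}

Since $AS=\Lambda S$, $\Lambda_i\succeq0$ and $S_iS_i^\top=QQ^\top=I_d$,
\[
\langle AS,S-ZQ\rangle=\sum_i\langle\Lambda_iS_i,S_i-Q\rangle=\frac12\sum_i\big\langle\Lambda_i,(S_i-Q)(S_i-Q)^\top\big\rangle\geq0 .
\]
As $AS=ZM+E$, this says that $\langle M,nQ-M\rangle\leq\langle E,S-ZQ\rangle$. By~\eqref{eq:D} and~\eqref{eq:E},
\[
\frac{sD^2}{2}\leq\sum_ks_k(n-s_k)=\langle M,nQ-M\rangle\leq\eps\sqrt{nd}\,D .
\]
Divide by $D$; the claim is trivial if $D=0$. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}

For every unit vector $u\in\RR^d$, equation~\eqref{eq:first} gives
\[
\|\Lambda_iu\|=\|S_i^\top\Lambda_iu\|=\|(M+E_i)^\top u\|\geq s-\|E_i\|>\eps .
\]
Since $\Lambda_i\succeq0$, all its eigenvalues exceed $\eps$, and so $\Lambda-\Delta\succ0$. Thus the quadratic form of $L=(\Lambda-\Delta)-ZZ^\top$ is positive definite on $\ker Z^\top$, which has codimension $d$. Also $L$ annihilates $\range(S)$, which has dimension at least $d$. These two subspaces meet only in $0$, so they are complementary. It follows that $L\succeq0$ and that $\ker L=\range(S)$ has dimension $d$.

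Every $X$ feasible for (SDP) satisfies
\[
\langle A,X\rangle=\Tr\Lambda-\langle L,X\rangle\leq\Tr\Lambda,
\]
with equality exactly when $\range(X)\subseteq\range(S)$. In particular $SS^\top$ is a maximizer. The matrix $R=SS_1^\top$ has first block $I_d$, so its columns form a basis of $\range(S)$. Any maximizer therefore has the form $X=RBR^\top$, and $B=X_{11}=I_d$. Hence $RR^\top$ is the only maximizer, and its diagonal blocks show that $R_i\in O(d)$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

We use the following case of~\cite[Theorem 4.4.5]{V18}. There is an absolute constant $C$ such that, for $t>0$, a $k\times k$ matrix with independent entries, each standard Gaussian or zero, has norm at most $C(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.

Apply this with $t=\sqrt{nd}$ to the block upper triangular part of $W$. Apply it with $t=\sqrt{2\log n}\leq\sqrt2\,n^{1/4}$ to each of the $n$ standard Gaussian matrices $(n-1)^{-1/2}\sum_{j\neq i}W_{ij}G_j$. With the stated probability, $\eps\leq4C\sigma\sqrt{nd}$ and $b\leq4C\sigma\sqrt{nd}\,n^{1/4}$. For $c=1/(24C)$ this gives
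\[
a\leq\eps\leq\frac\theta6\,n^{3/4}d^{-1/4},\qquad b\leq\frac n6 .
\]

If $d\leq n$, then $r=(3/\theta)\eps\sqrt{d/n}\leq\frac12(nd)^{1/4}$. The right side of~\eqref{eq:r} is at most $(\frac38+\frac1{12}+\frac16+\frac16)n<n$, so Theorem~\ref{thm:bm} applies.

If $d>n$, then $\eps\sqrt n\leq\theta n/6$. At any SOCP, Proposition~\ref{prop:hess} gives $s\geq s^2/n\geq2\theta n/3$, while~\eqref{eq:E} gives $\eps+\|E_i\|\leq\theta n/3$. So Proposition~\ref{prop:dual} applies directly. \qed

\end{document}
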